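# The Price of Adaptation in Adversarial Bandits Against Arbitrary Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial bandits in which every comparator strategy has a hardness $d$, such as its number of switches or the size of a circuit that computes it, and we ask which regret bounds can hold for all $d$ at once. Against an oblivious adversary, $\tilde O(\sqrt{dKT})$ is known to be attainable when $d$ counts switches and unattainable for certain other classes. We give a combinatorial criterion that is necessary and sufficient, up to logarithmic factors, for every hardness measure closed under composition and every target bound above $\sqrt{dKT}$ that grows at most like $\sqrt d$. The criterion depends only on how finely the strategies partition the rounds. With i.i.d. contexts, it shows that not knowing $d$ costs a factor
$$\tilde\Theta\Big(\sup_{d\ge1}\min\big\{\sqrt{n(d)/d},\ d^{1/4}\big\}\Big),$$
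where $n(d)$ is the number of contexts, up to $T/K$, that strategies of total hardness $d$ can tell apart. In particular, adaptation is free exactly when the hardness bounds the number of switches along some ordering of the contexts.

## 1 Introduction

In a bandit problem, an agent repeatedly picks one of $K$ arms and sees the loss of that arm alone. A fixed arm is often a weak benchmark, because the right action may depend on time or on side information. Auer et al. (2002) therefore measured regret against arbitrary strategies, graded by their *hardness*. If the hardness $d$ is a description length, then EXP4 tuned to $d$ has regret $O(\sqrt{dKT})$ over $T$ rounds. The hardness of the best strategy is rarely known, so one wants this guarantee for all $d$ from a single algorithm.

The best-studied hardness is the number of switches $S$. EXP3.S obtains $\tilde O(\sqrt{SKT})$ when given $S$ (Auer et al., 2002), and Auer et al. (2019) removed this knowledge for stochastic losses. For adversarial losses and unknown $S$, Bandit-over-Bandit gives $\tilde O(\sqrt{SKT}+T^{3/4})$ (Cheung et al., 2019; Foster et al., 2020). Kim and Yun (2025) gave master-base algorithms with worst-case bounds $\tilde O(S^{1/2}K^{1/3}T^{2/3})$ and $\tilde O(S\sqrt{KT})$. An adaptive adversary rules out the optimal rate (Marinov and Zimmert, 2021). Following progress by Qian and Wei (2026), Zhang (2026) attained it against an oblivious adversary.

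For general nested classes, the question is the model selection problem of Foster et al. (2020). Marinov and Zimmert (2021) proved a bound of the form $\tilde O(B+KTd/B)$ for any $B\ge\sqrt{KT}$. They also constructed a class for which $\tilde O(\sqrt{dKT})$ is impossible, even with stochastic losses. Adaptation is therefore free for one hierarchy and costly for another. These results do not say what separates the two, or what the cost is for a given hierarchy.

In this paper, we answer both questions for every hardness measure that is closed under composition. This means that combining strategies by a circuit costs roughly their total hardness plus the size of the circuit. Switch counts, circuit size and program length all have this property. A list of strategies splits the rounds into *atoms*, on which all of them are constant. Define
$$\Phi(d,B)=\max\sum_{\text{atoms }A}\min\Big\{|A|,\ \sqrt{K|A|},\ \frac{Kd|A|}{B}\Big\},$$
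with the maximum over lists of total hardness at most $d$. For a broad family of target rates $R$, we prove that, up to logarithmic factors,
$$R\text{ is attainable}\iff \Phi(d,R(1))\le R(d)\ \text{ for all } d .$$
This holds for the ordinary adversarial bandit and for every known sequence of contexts. An analogous criterion holds for i.i.d. contexts from an unknown distribution.

The proof rests on a dichotomy. If lists create few atoms, the rounds can be reordered so that every strategy is close to one with few switches, and a master-base algorithm exploits that order. If some list creates many atoms, a hash function of those atoms gives a strategy of low hardness that looks like unlearnable noise until the agent has explored too much. The two arguments give the same threshold, including its dependence on $K$.

## 2 Problem Statement

Let $2\le K\le T$ and $L=\lceil\log_2T\rceil+2$. In round $t$ the agent sees a context $x_t$ from a countable set $\mathcal X$, pulls $a_t\in[K]$, and observes $l_t(a_t)$, where $l_t\in[0,1]^K$. The adversary is oblivious: the losses may depend on the contexts but not on the agent's randomness. A *strategy* is a map $\pi:\mathcal X\to[K]$, and
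$$\mathrm{Reg}(\pi)=\mathbb E\sum_{t=1}^T\big(l_t(a_t)-l_t(\pi(x_t))\big).$$
We treat two protocols.

- **Known contexts.** The sequence $x_1,\dots,x_T$ is fixed and given in advance. The choice $x_t=t$ is the ordinary adversarial bandit with comparators in $[K]^T$.
- **I.i.d. contexts.** The contexts are drawn independently from an unknown distribution and revealed one at a time.

**Hardness.** A *hardness measure* assigns to each strategy a value $c(\pi)\in[1,\infty]$, with $0<\sum_\pi e^{-c(\pi)}\le1$. For nested finite classes $\Pi_1\subset\Pi_2\subset\cdots$, one can take $c(\pi)=\ln(e\,m(m+1)|\Pi_m|)$ for the least $m$ with $\pi\in\Pi_m$.

Encode arm $a$ by the binary digits of $a-1$. We call $c$ *closed*, with constant $\Gamma\ge1$, if for all strategies $\pi_1,\dots,\pi_r$, where $r\ge0$, and every $g:[K]^r\to[K]$ computed by a Boolean circuit of size $s\ge1$,
$$c\big(g(\pi_1,\dots,\pi_r)\big)\le\Gamma u\ln(eu),\qquad u=s+\sum_ic(\pi_i).$$
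For example, give hardness $(S+1)\ln(2KT)$ to a sequence with $S$ switches. This measure is closed with $\Gamma=O(L)$, since a composition switches only when one of its arguments does. The notation $\tilde O$ hides a fixed polynomial in $L$, and also in $\Gamma$ where closure is assumed.

**Rates.** A function $R$ on $[1,\infty)$ is a *regular rate* if it is nondecreasing, $R(d)\ge\sqrt{KTd}$, and $R(d)/\sqrt d$ is nonincreasing. Thus
$$R(\alpha d)\le\sqrt\alpha\,R(d)\qquad\text{for }\alpha\ge1.\tag{1}$$
Examples are $\rho\sqrt{KTd}$ for $\rho\ge1$, and $\sqrt{KTd}+T^\alpha(Kd)^{1-\alpha}$ for $\alpha\in[1/2,1]$. These cover the dependences on $d$ and $T$ asked for by Foster et al. (2020).

An algorithm *attains* $R$ if $\mathrm{Reg}(\pi)\le R(c(\pi))$ for every $\pi$ of finite hardness, in every environment of the protocol. The *price of adaptation* $\rho^*$ is the infimum of those $\rho\ge1$ for which $\rho\sqrt{KTd}$ is attainable.

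**Atoms.** A *$d$-list* is a finite list of strategies whose hardness values sum to at most $d$. Two contexts lie in the same *atom* if no strategy in the list distinguishes them. Rounds are grouped into atoms through their contexts. For known contexts, let
$$\Phi(d,B)=\max_{d\text{-lists}}\ \sum_{\text{atoms }A\subseteq[T]}\min\big\{|A|,\sqrt{K|A|},Kd|A|/B\big\}.\tag{2}$$
For i.i.d. contexts, let $n(d)$ be the minimum of $T/K$ and the largest number of atoms that a $d$-list has in $\mathcal X$, and let
$$\Phi(d,B)=\min\big\{\sqrt{KTn(d)},\ KTd/B\big\}.\tag{3}$$

## 3 Algorithms and Regret Analysis

We first give an algorithm that uses a prescribed ordering of the rounds. We then show how to choose the ordering, and prove that no algorithm does better.

### 3.1 Master-Base Framework

Suppose there are at most $v\le T$ rounds. Each has a *position* $\sigma_t\in[2T]$, which is fixed obliviously and revealed with the context. Positions may repeat and may arrive in any order.

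The master runs EXP4 with prior proportional to $e^{-c(\pi)}$. Each dyadic interval $I\subseteq[2^{L-1}]$ of positions has a base. The base keeps probabilities $y_I(a)$ of overriding the master with arm $a$, and we write $Y_I=\sum_ay_I(a)$. These probabilities grow when overriding reduces the loss. Once they are large, the base converts them into credit, and enough credit pays for doubling the master's learning rate.

This architecture is due to Zhang (2026), who used it for intervals of time. In particular, the random learning rates, the separate master rounds and the doubling rule are taken from that work. Our base update is a variant of the linear reward-inaction rule (Narendra and Thathachar, 1989).

> **Algorithm 1: Master-base algorithm over positions**
>
> **Input:** $c$, $v$, and $B\ge\sqrt{KT}$. Start a phase with $b=B$.
>
> **At the start of a phase:** Set $\eta=b/(Kv)$ and give each $\pi$ weight $e^{-c(\pi)}$. For each $I$, draw an independent uniform $U_I\in[0,1]$, and set $\eta_I=1/(50+U_I/\eta)$, $y_I=0$ and $C_I=0$.
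>
> **In round $t$:** Let $p_t(a)$ be the normalized weight of $\{\pi:\pi(x_t)=a\}$. Draw $w_t$ uniformly from $\{0,\dots,L\}$.
>
> **If $w_t=0$:** Pull $a_t\sim p_t$. Multiply the weight of each $\pi$ by $e^{-\eta\hat l_t(\pi(x_t))}$, where $\hat l_t(a)=(L+1)l_t(a_t)\mathbf 1\{a=a_t\}/p_t(a_t)$.
>
> **Otherwise,** let $I$ be the dyadic interval of length $2^{w_t-1}$ containing $\sigma_t$.
> 1. With probability $y_I(a)$ for each $a$, pull $a$ and add $\eta_I(1-l_t(a))$ to $y_I(a)$. With the remaining probability, pull $a_t\sim p_t$ and multiply $y_I$ by $1-\eta_I(1-l_t(a_t))/(1-Y_I)$.
> 2. Add $9\eta_I^2$ to every coordinate of $y_I$.
> 3. If $Y_I\ge1/2$, add $1/(2\eta_I)$ to the credit $C_I$ and reset $y_I=0$.
> 4. If the total credit is at least $20Lb$, double $b$ and start a new phase.

A *run* of a function on an ordered set is a maximal interval on which it is constant.

**Theorem 3.1.** *Let $\pi$ be a strategy, let $\kappa:[2T]\to[K]$ have $S$ runs, and let $M$ be the number of rounds with $\kappa(\sigma_t)\ne\pi(x_t)$. Algorithm 1 satisfies*
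$$\mathrm{Reg}(\pi)=\tilde O\Big(B+\min\Big\{\frac{Kv\,c(\pi)}B,\ \sqrt{Kv(S+c(\pi))}+M\Big\}\Big).$$

*Proof Sketch.* Appendix A.1 contains the complete argument.

**Regret from the bases.** In a phase, the bases add at most $9Lb$ to the expected loss and save at least their expected credit.

**Regret from the master.** The usual EXP4 bound is $Kv\,c(\pi)/b+Lb$. There is also a bound $\tilde O(b+\sqrt{KvS})+M$, because a larger regret against $\kappa$ would have produced enough credit to end the phase.

**Overall Regret.** The credit from each phase cancels the cost $10Lb$ of the next. We use the second bound while $b\le\sqrt{Kv\,c(\pi)}$ and the first afterwards. ∎

### 3.2 Master-Base Algorithm with Reordered Rounds

A general hardness measure comes with no useful order, so we construct one. A *layout* of a set $V$ of rounds is a subset $V'\subseteq V$ together with a linear order on $V'$. The order only determines positions. Rounds are still played in time order.

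> **Algorithm 2: Master-base algorithm with reordered rounds**
>
> **Input:** $c$, a regular rate $R$, and $x_1,\dots,x_T$. Set $V=[T]$.
>
> **Before play, while $V\ne\emptyset$:**
> 1. Draw a layout $V'$ of $V$ with $|V'|\ge|V|/2$, as specified in Appendix A.2.
> 2. Assign to $V'$ a new copy of Algorithm 1, with $v=|V|$, $B=R(1)$, and ranks in $V'$ as positions.
> 3. Remove $V'$ from $V$.
>
> **During play:** Pass each round to the copy assigned to it.

With i.i.d. contexts, we instead order the contexts already seen and place each new context next to one of them. The following theorem does not assume closure.

**Theorem 3.2.** *In either protocol, let $c$ be any hardness measure and $R$ a regular rate. If*
$$\Phi(d,R(1))\le R(d)\qquad\text{for all }d\ge1,\tag{4}$$
*then some algorithm satisfies $\mathrm{Reg}(\pi)=\tilde O(R(c(\pi)))$ for all $\pi$ simultaneously.*

*Proof Sketch.* Appendix A.2 contains the complete argument. By the minimax theorem, it suffices to find a good layout for each distribution over strategies. We sample increasingly long lists from that distribution and discard their small atoms. Condition (4) ensures that at least half of the rounds remain. The remaining atoms are nested, and we order the rounds so that each atom is contiguous. A typical strategy is then close to a function with few runs, and Theorem 3.1 applies. ∎

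The layouts are a variant of the spanning paths with low crossing number of Chazelle and Welzl (1989). Har-Peled (2009) used duality for such paths. Here one layout must serve all hardness levels, and discarding rounds is what makes the bound sharp for each context sequence.

### 3.3 Regret Lower Bound

**Theorem 3.3.** *In either protocol, let $c$ be closed. If some algorithm attains a regular rate $R$, then*
$$\Phi(d,R(1))=\tilde O(R(d))\qquad\text{for all }d\ge1.$$

Since $\Phi$ is nonincreasing in $B$, a polylogarithmic multiple of any attainable regular rate satisfies (4). **Theorems 3.2 and 3.3 therefore characterize the attainable regular rates of every closed hardness measure, up to logarithmic factors.**

*Proof Sketch.* Appendix A.3 contains the complete argument. Suppose a $d$-list has many atoms of size about $m$. We make arm 1 safe, and in each atom we give a few random arms an advantage $\epsilon\lesssim\sqrt{K/m}$.

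**Independent good arms.** No atom is large enough to locate its good arms. Each pull outside arm 1 costs $\Omega(\epsilon)$, so an agent with regret $B$ against arm 1 makes $O(B/\epsilon)$ such pulls.

**Hashed good arms.** Now choose the good arms by a $\Theta(d)$-wise independent hash of the atom. By closure, the hash is a strategy of hardness $\tilde O(d)$. Distinguishing this environment from the first takes $\Omega(Kd/\epsilon^2)$ pulls.

**Overall Regret.** If also $\epsilon\lesssim Kd/B$, the agent cannot afford those pulls, and it loses $\Omega(\epsilon)$ per round against the hash. ∎

The use of a safe arm follows Lattimore (2015) and Marinov and Zimmert (2021). The latter choose the policy class together with the environment, and their stochastic null environment has no good arms. Here the class is given and contexts repeat, so the agent may be able to detect that good arms exist. Our null environment therefore contains just as many good arms, and only their dependence is hidden.

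### 3.4 The Price of Adaptation

The next two corollaries are proved in Appendix A.4.

**Corollary 3.4.** *For a closed hardness measure and i.i.d. contexts,*
$$\rho^*=\tilde\Theta\Big(\sup_{d\ge1}\min\big\{\sqrt{n(d)/d},\ d^{1/4}\big\}\Big).$$
*Moreover, the following are equivalent.*

1. *Adaptation is free, that is, $\rho^*=\tilde O(1)$.*
2. *$n(d)=\tilde O(d)$ for all $d$.*
3. *Every set of at most $T/K$ contexts has a random ordering, common to all strategies, along which each $\pi$ switches $\tilde O(c(\pi))$ times in expectation.*

This is a converse to the theorem of Zhang (2026): every closed measure that permits free adaptation bounds a switch count. The next example shows that, even without contexts, adding a second clock creates a polynomial price.

**Corollary 3.5.** *Let $x_t=t$ and $T=T_1T_2$ with $T_2\le T_1$. View the rounds as $T_1$ days of $T_2$ hours. Consider circuits whose inputs are comparisons "day $\le i$" and "hour $\le j$". If the smallest such circuit for $\pi$ has size $s$, counting inputs and outputs, let $c(\pi)=Cs\ln(esT)$ for a sufficiently large absolute constant $C$. Then*
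$$\rho^*=\tilde\Theta\big(\min\{\sqrt{T_2},\ (T/K)^{1/6}\}\big).$$

**Remark 3.6.** We always have $\Phi(d,B)\le\min\{T,KTd/B\}\le T\sqrt{Kd/B}$. Hence $R(d)=d^{1/2}K^{1/3}T^{2/3}$ satisfies (4) for every hardness measure. This is the rate that Kim and Yun (2025) obtained for switches. By Corollary 3.5, its factor $K^{1/3}T^{2/3}$ is optimal, up to logarithms, for general hardness measures.

**Remark 3.7 (Scope).** Theorem 3.3 needs some closure assumption. The binary digits of $t$ separate all rounds, yet EXP4 competes with these $O(L)$ strategies at cost $\tilde O(\sqrt{KT})$. The algorithms are not computationally efficient in general, and we have not optimized the logarithmic factors.

## 4 Conclusion

We determined which regular regret rates can be attained without knowing the hardness of the comparator, for every hardness measure closed under composition. The answer depends only on the atoms that the strategies generate. It is achieved by reordering the rounds and running a master-base algorithm for switching comparators. Characterizations remain open for measures that are not closed, for rates that grow faster than $\sqrt d$, and for adversarial contexts that are not known in advance.

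## A Appendix

### A.1 Proof of Theorem 3.1

Fix a phase and condition on the history before it. Let $\tau$ be its last round. For the analysis, let the phase continue beyond $\tau$ without restarting. All sums over time begin at the first round of the phase. Since $b\ge\sqrt{KT}$, we have $1/\eta\le\min\{b,T\}$. Put
$$r_t(a)=\langle p_t,l_t\rangle-l_t(a)\in[-1,1],\qquad G=\mathbb E\sum_{t\le\tau}r_t(\pi(x_t)).$$

**Regret from the bases.** Suppose round $t$ is assigned to base $I$. Its conditional expected loss is $\langle p_t,l_t\rangle-\langle y_I,r_t\rangle$. Let $\Delta_a$ be the change of $y_I(a)$ in step 1. As $Y_I<1/2$ before the round,
$$\Delta_a\ge-2\eta_Iy_I(a),\qquad \mathbb E\Delta_a=\eta_Iy_I(a)r_t(a),\qquad\mathbb E\Delta_a^2\le2\eta_I^2y_I(a),\tag{5}$$
where the expectations are conditional on the past and $w_t$. In particular, $y_I$ stays nonnegative.

Step 3 cannot increase $C_I+Y_I/\eta_I$. This quantity starts at zero, and its conditional expected increase is at most $\langle y_I,r_t\rangle+9K\eta_I$. The assignment of rounds is independent of the $U_I$, and
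$$\mathbb E\eta_I=\eta\ln\big(1+1/(50\eta)\big)\le L\eta.$$
Sum up to $\tau$, and bound the terms $9K\eta_I$ by their sum over all rounds. The expected regret of the phase is then at most
$$G+9Lb-\mathbb E\sum_IC_I(\tau).\tag{6}$$

We also need to show that a base earns credit whenever some arm beats the master.

**Lemma A.1.** *Fix $I$ and $a$. Let $g(t)$ be the sum of $r_s(a)$ over the rounds $s\le t$ assigned to $I$. With probability at least $1-T^{-2}$,*
$$4L\,C_I(t)\ge\big(g(t)-4L/\eta_I\big)_+\qquad\text{for all }t.$$

*Proof.* In a round assigned to $I$, let $\omega=y_I(a)+\eta_I$ and $\Delta=\Delta_a+9\eta_I^2$. By (5) and $\eta_I\le1/50$,
$$\Delta\ge-\omega/2,\qquad\mathbb E\Delta\ge\eta_I\omega r_t(a)+8\eta_I^2,\qquad\mathbb E\Delta^2\le4\eta_I^2y_I(a)+162\eta_I^4\le4\eta_I^2\omega.$$
Since $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$,
$$\mathbb E\frac{\omega}{\omega+\Delta}\le1-\eta_Ir_t(a)\le e^{-\eta_Ir_t(a)}.$$
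Thus $e^{\eta_Ig(t)}\prod\omega/(\omega+\Delta)$, with the product over assigned rounds up to $t$, is a nonnegative supermartingale. By Ville's inequality, it stays below $T^2$ with probability at least $1-T^{-2}$.

Between resets the product telescopes. It starts from $\omega=\eta_I$, and $\omega+\Delta\le1$ throughout. So if $F$ resets have occurred by time $t$,
$$\eta_Ig(t)\le(F+1)\ln(1/\eta_I)+2\ln T\le2L(F+2),$$
using $1/\eta_I\le50+T$. The claim follows from $C_I(t)=F/(2\eta_I)$. ∎

**Regret from the master.** Set $\hat l_t=0$ in base rounds. Applying $e^{-u}\le1-u+u^2/2$, valid for $u\ge0$, to the total weight gives the pathwise inequality
$$\sum_{t\le\tau}\big(\langle p_t,\hat l_t\rangle-\hat l_t(\pi(x_t))\big)\le\frac{c(\pi)}\eta+\frac\eta2\sum_{t\le\tau}\sum_ap_t(a)\hat l_t(a)^2.$$
The estimates are unbiased on the support of $p_t$, which contains $\pi(x_t)$. The inner sum on the right has conditional mean at most $(L+1)K$. Therefore
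$$G\le Kv\,c(\pi)/b+Lb.\tag{7}$$

For a second bound, split the runs of $\kappa$ into dyadic intervals and discard those that contain no $\sigma_t$. This leaves a family $\mathcal P$ of $N\le\min\{2LS,v\}$ disjoint intervals. For $I\in\mathcal P$, define $g_I$ as in Lemma A.1, using the arm that $\kappa$ takes on $I$. Each round is assigned to a member of $\mathcal P$ with probability $1/(L+1)$. Both $r_t$ and the event $\{t\le\tau\}$ are determined before this assignment. Hence
$$G\le M+(L+1)\,\mathbb E\sum_{I\in\mathcal P}g_I(\tau).\tag{8}$$

Let $\Lambda=4L/\eta\le4Lb$ and $X_I(t)=(g_I(t)-200L-\Lambda U_I)_+$. By Lemma A.1, with probability at least $1-1/T$ we have $X_I(t)\le4LC_I(t)$ for all $t$ and all $I\in\mathcal P$. On this event the stopping rule gives
$$\sum_{I\in\mathcal P}X_I(\tau-1)\le80L^2b.\tag{9}$$

Now condition on all the $w_t$ and on the master's pulls. The master never uses feedback from base rounds, and the losses are oblivious. So every $g_I(t)$ is now fixed, while the $U_I$ remain independent and uniform.

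Let $\bar X_I(t)$ be the mean of $X_I(t)$ over $U_I$. The variable $X_I(t)$ is a nonnegative constant plus a variable in $[0,\Lambda]$. Since $e^{-u}\le1-u/2$ on $[0,1]$, it follows that $\mathbb Ee^{-X_I(t)/\Lambda}\le e^{-\bar X_I(t)/(2\Lambda)}$. By Markov's inequality and a union bound, with probability at least $1-1/T$,
$$\sum_{I\in\mathcal P}\bar X_I(t)\le2\sum_{I\in\mathcal P}X_I(t)+4L\Lambda\qquad\text{for all }t.\tag{10}$$
For any $\theta\in(0,1]$, integrating over $U_I\le\theta$ gives
$$\bar X_I(t)\ge\theta\big(g_I(t)-200L\big)-\theta^2\Lambda/2.$$
Together with (9) and (10), this yields
$$\sum_{I\in\mathcal P}g_I(\tau-1)\le200LN+\frac{2L\theta NKv}b+\frac{176L^2b}\theta.$$
Take $\theta=\min\{1,b/\sqrt{KvN}\}$. As $N\le v$, the right side is $O(L^2(b+\sqrt{KvN}))$. Round $\tau$ adds at most 1, and the two failure events add at most 2 in expectation. By (8),
$$G\le M+\tilde O\big(b+\sqrt{KvS}\big).\tag{11}$$

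**Overall Regret.** Phase $j\ge0$ has $b_j=2^jB$. Let $P_j$ be the probability that it is reached. Let $\beta_j$ be the minimum of $Kv\,c(\pi)/b_j$ and the right side of (11) at $b=b_j$. Reaching phase $j+1$ requires credit at least $20Lb_j=10Lb_{j+1}$. By (6), (7) and (11),
$$\mathrm{Reg}(\pi)\le\sum_j\Big(P_j\beta_j+10L\,(P_jb_j-P_{j+1}b_{j+1})\Big)\le10LB+\sum_j\beta_j.$$
The estimate $\sum_j\beta_j\le2Kv\,c(\pi)/B$ proves the first bound.

The second bound is trivial if $c(\pi)>v$. Otherwise, at most $L$ phases have $b_j\le\sqrt{Kv\,c(\pi)}$, and we use (11) for them. The remaining $\beta_j$ sum to at most $2\sqrt{Kv\,c(\pi)}$. ∎

### A.2 Proof of Theorem 3.2

We say that $(S,M)$ *describes* $\pi$ on a layout $V'$ if some function on $V'$ with $S$ runs agrees with $t\mapsto\pi(x_t)$ on all but $M$ rounds.

**Lemma A.2.** *Let $V$ be a nonempty set of at most $T$ rounds with given contexts. Let $\mathcal D$ be a nonempty set of consecutive powers of two in $[1,2T]$, with maximum $D^*$. Let $n_D\ge1$ be such that $n_D/D$ is nonincreasing on $\mathcal D$, and let $0\le\alpha\le1/(2L)$. Suppose that, for each $D\in\mathcal D$, every $LD$-list has at most $n_D$ atoms that together cover all but $\alpha|V|$ rounds of $V$.*

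*Then there is a random layout with $|V'|\ge(1-L\alpha)|V|$ on which every $\pi$ with $c(\pi)\le d\in\mathcal D$ has a description satisfying*
$$\mathbb ES\le12L^2n_d,\qquad\mathbb EM\le12L^2\,d|V|/D^*.$$

*Proof.* Consider the following zero-sum game. One player picks a layout of the required size. The other picks a pair $(d,\pi)$ with $c(\pi)\le d\in\mathcal D$. The first player pays the minimum of
$$\frac S{n_d}+\frac{MD^*}{d|V|}$$
over descriptions of $\pi$. The game is finite, because at most $e^{2T}$ strategies have hardness at most $2T$. By the minimax theorem, it suffices to find a layout of expected cost at most $12L^2$ against each distribution of $(d,\pi)$.

Fix such a distribution. For each $d$ in its support, let $\nu_d$ be the conditional law of $\pi$, and draw an i.i.d. sequence from $\nu_d$. The *level-$D$ list* consists of the first $D/d$ draws for each such $d\le D$. It is an $LD$-list because $|\mathcal D|\le L$. Its atoms become finer as $D$ grows.

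Let $d\le D$, and suppose two rounds $s,t$ satisfy
$$\nu_d\{\pi:\pi(x_s)\ne\pi(x_t)\}>4Ld/D.$$
They share a level-$D$ atom with probability at most $e^{-4L}$. Since $T^2L^2e^{-4L}<1$, we can fix draws for which this happens for no choice of $s,t,d,D$.

At each level, select at most $n_D$ atoms as in the hypothesis. Let $V'$ consist of the rounds covered at every level, so that $|V'|\ge(1-L\alpha)|V|$. From now on, restrict all atoms to $V'$. Order $V'$ so that every atom of every level is contiguous.

Given $\pi\sim\nu_d$, let $\kappa$ be constant on each level-$D^*$ atom, equal to the value of $\pi$ at its first round. Then $\mathbb EM\le4Ld|V|/D^*$.

To count runs, take two consecutive level-$D^*$ atoms, and let $D\ge d$ be the least level that separates them. Fewer than $n_D$ boundaries have this value of $D$. If $D>d$, both atoms lie in one level-$D/2$ atom, so $\kappa$ changes there with probability at most $8Ld/D$. Thus
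$$\mathbb ES\le n_d+\sum_{D>d}8Ld\,\frac{n_D}D\le8L^2n_d.$$
The expected cost is at most $8L^2+4L\le12L^2$. ∎

Put $B=R(1)$. If $c(\pi)>T$, then $R(c(\pi))\ge T$ and there is nothing to prove. Otherwise, let $d$ be the power of two in $[c(\pi),2c(\pi))$. By (1), it suffices to prove regret $\tilde O(R(d))$.

For $v\le T$, call a power of two $D\ge1$ *critical for $v$* if
$$2L^2R(D)\le v\min\{1,KD/B\}.\tag{12}$$
Because $R$ is nondecreasing and $R(D)/D$ is nonincreasing, the critical values form a set $\mathcal D$ of consecutive powers of two. They are at most $T$, since $R(D)\ge\sqrt{KTD}$.

If $d$ is not critical, then $\min\{v,Kvd/B\}<2L^2R(d)$. In that case Algorithm 1 has regret $\tilde O(R(d))$ for any positions, either trivially or by the first bound of Theorem 3.1. So only critical $d$ need attention, and if $\mathcal D$ is empty we order all the rounds arbitrarily.

Let $d$ be critical and $D^*=\max\mathcal D$. The value $2D^*$ can fail (12) only through $v<2L^2R(2D^*)$. By (1), this gives
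$$d/D^*\le8L^4R(d)^2/v^2.\tag{13}$$

**Known contexts.** Consider an iteration of Algorithm 2, with $v=|V|$. For critical $D$, put $\varepsilon=2L^2R(D)/v$, so that $\varepsilon\le\min\{1,KD/B\}$.

Take any $LD$-list, and call an atom $A$ *small* if $|A\cap V|\le K/\varepsilon^2$. The summand in (2) increases with $|A|$. A small atom therefore contributes at least $\varepsilon|A\cap V|$ to the sum defining $\Phi(LD,B)$. By (4) and (1), the small atoms contain at most
$$R(LD)/\varepsilon\le v/(2L)$$
rounds of $V$. The number of other atoms is at most
$$n_D:=v\varepsilon^2/K=4L^4R(D)^2/(Kv).$$
The ratio $n_D/D$ is nonincreasing, so Lemma A.2 applies with $\alpha=1/(2L)$. Algorithm 2 uses the resulting layout, which has $|V'|\ge v/2$.

For critical $d$, Jensen's inequality gives $\mathbb E\sqrt{KvS}=\tilde O(R(d))$. By (13) and $R(d)\le v$, we also have $\mathbb EM=\tilde O(R(d))$. Finally, $B\le R(d)$ and $\sqrt{Kv\,c(\pi)}\le R(d)$. Theorem 3.1, applied conditionally on the layout, bounds the expected regret on $V'$ by $\tilde O(R(d))$.

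Each iteration at least halves $V$, so there are at most $L$ copies. Summing their regrets proves the claim.

**I.i.d. contexts.** Take $v=T$. For critical $D$, (1) and (12) give $R(LD)<\min\{T,KTLD/B\}$. Then (3) and (4) force
$$\sqrt{KTn(LD)}\le R(LD)<T.$$
In particular, the cap $T/K$ in $n(LD)$ is inactive. Every $LD$-list therefore has at most $n_D:=LR(D)^2/(KT)$ atoms.

Apply Lemma A.2 with $\alpha=0$ to any set of at most $\lceil T/K\rceil+1$ rounds. A strategy described by $(S,M)$ has at most $S+2M$ runs. Using (13), we obtain a random order of the whole set in which, for critical $d$, the expected number of runs of $\pi$ is at most
$$\chi=\tilde O\big(R(d)^2/(KT)\big).$$
Whenever we draw such an order, we first permute the contexts uniformly at random and then apply a fixed rule to the permuted tuple.

We run a single copy of Algorithm 1, with positions defined online. Set $\sigma_1=1$. For each power of two $m<T$, let $Z_m=[\min\{m,\lceil T/K\rceil\}]$, and draw an order $O_m$ of $Z_m$ after round $m$. In each round $t\in(m,2m]$, draw a fresh order of $Z_m\cup\{t\}$. Let $s(t)$ be the cyclic predecessor of $t$ in that order, and set
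$$\sigma_t=m+\text{the rank of }s(t)\text{ in }O_m.$$

Define $\kappa(1)=\pi(x_1)$, and let $\kappa(m+j)$ be the value of $\pi$ at the $j$-th element of $O_m$. Extend $\kappa$ to the other positions without adding runs. Then $\mathbb ES\le1+L\chi$.

To bound $M$, we use a leave-one-out argument in the manner of Haussler et al. (1994). The contexts are i.i.d., so the place of $t$ in its fresh order is uniform given the ordered sequence of contexts. The number of cyclically adjacent pairs on which $\pi$ differs is at most its number of runs. Hence
$$\Pr\big(\pi(x_t)\ne\pi(x_{s(t)})\big)\le\chi/(|Z_m|+1).$$
Since $m\le K|Z_m|$ and $R(d)\le T$, we get $\mathbb EM\le LK\chi=\tilde O(R(d))$.

Apply Theorem 3.1 conditionally on the contexts, losses and orders. Jensen's inequality then gives regret $\tilde O(R(d))$. ∎

### A.3 Proof of Theorem 3.3

**Lemma A.3.** *Let $c$ be closed, and fix a $d$-list with $1\le d\le T$. Let $V$ be a set of $v$ rounds whose contexts, fixed or random, lie in a given collection $\mathcal Y$ of at most $T$ atoms. Suppose that, with probability at least $1-1/T$, no atom occurs more than $m$ times in $V$.*

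*Suppose an algorithm has regret at most $B'$ against arm 1, where $B'\ge1$, and at most $R'$ against every strategy of hardness at most $C\Gamma L^3d$, where $C$ is a sufficiently large absolute constant. Then*
$$R'+128B'=\Omega\Big(v\min\big\{1,\sqrt{K/m},Kd/B'\big\}\Big).$$

*Proof.* Let $K'$ be the largest power of two not exceeding $K$, and put $q=1/K'\le2/K$. Let $k$ be the least even integer with $k\ge\max\{d,16\}$.

**A random strategy of low hardness.** The outputs of the list form a string of at most $dL$ bits that identifies the atom. Some linear map from these strings to $\mathbb F_2^{2L}$ is injective on $\mathcal Y$, since a random one fails with probability at most $\binom T22^{-2L}<1$.

Identify $\mathbb F_2^{2L}$ with the field of that size. Evaluate a uniformly random polynomial of degree less than $2k$ at the image of the string, and keep $\log_2K'$ bits of the result. This is polynomial hashing (Wegman and Carter, 1981). By interpolation, it defines a random strategy $h$ whose values on $\mathcal Y$ are $2k$-wise independent and uniform in $[K']$.

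The linear map and Horner's rule use $O(dL^2)$ gates. By closure, $c(h)=O(\Gamma L^3d)$ for every outcome.

**Two environments.** Consider independent Bernoulli$(q)$ bits $z(1),\dots,z(K)$. Choose an index uniformly from $\{a\le K':z(a)=1\}$, or from $[K']$ if that set is empty. By symmetry, the index is uniform in $[K']$ and independent of whether the set is empty.

Given $h$, draw the rows $z(y,\cdot)$ independently over $y\in\mathcal Y$, each from the conditional law of these bits given that the index equals $h(y)$. The bits $z(y,a)$ are then $2k$-wise independent with mean $q$. For each $y$,
$$\mathbb E\big[\mathbf 1\{h(y)\ne1\}\,(z(y,h(y))-q)\big]=(1-q)\big(1-(1-q)^{K'}-q\big)\ge\tfrac18.\tag{14}$$
The value is $1/8$ for $K'=2$, and at least $\frac34(\frac34-e^{-1})$ for $K'\ge4$.

From now on, $i=(y,a)$ ranges over $\mathcal Y\times\{2,\dots,K\}$. Let $\zeta_i$ be $z_i$ multiplied by an independent fair bit. Fix $0<\epsilon\le1/4$. In a round of $V$ with atom $y$, the losses are independent Bernoulli variables with means
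$$\tfrac12-\epsilon\big(\tfrac q2+\tfrac1{32}\big)\ \text{ for arm }1,\qquad\tfrac12-\epsilon\zeta_{(y,a)}\ \text{ for arm }a\ge2.$$
All losses outside $V$ are zero.

Call this environment $Q$. Let $P$ be the same environment with fully independent Bernoulli$(q)$ bits $z_i$. We use the same letters for the laws of the transcript, which includes the contexts and the agent's random seed. Under $Q$, (14) shows that the expected gain of $h$ over arm 1 is at least
$$\epsilon v\big(\tfrac1{16}-\tfrac1{32}\big)=\epsilon v/32.\tag{15}$$

**Exploration is costly under $P$.** Let $N_i$ count the pulls of pair $i$ in $V$, and let $N=\sum_iN_i$. Let $P_i^0$ and $P_i^1$ be $P$ conditioned on $\zeta_i=0$ and on $\zeta_i=1$, with expectations $\mathbb E_i^0$ and $\mathbb E_i^1$.

Their likelihood ratio $\lambda_i=dP_i^1/dP_i^0$ is the product of the Bernoulli likelihood ratios over the observations of pair $i$. Squared Hellinger distance is at most relative entropy, and $\mathrm{kl}(\frac12,\frac12-\epsilon)\le4\epsilon^2$. So
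$$\mathbb E_i^0(\sqrt{\lambda_i}-1)^2\le\mathrm{KL}(P_i^0\|P_i^1)\le4\epsilon^2\,\mathbb E_i^0N_i.\tag{16}$$
This also holds conditionally on the contexts.

Condition on contexts in which no atom occurs more than $m$ times, so that $N_i\le m$. The triangle inequality in $L^2(P_i^0)$ and (16) give
$$\sqrt{\mathbb E_i^1N_i}=\big\|\sqrt{\lambda_iN_i}\big\|_2\le(1+2\epsilon\sqrt m)\sqrt{\mathbb E_i^0N_i}.$$
Assume that $\epsilon\sqrt{qm}\le1/200$. Then $\frac q2(1+2\epsilon\sqrt m)^2\le\frac q2+\frac1{64}$, and hence
$$\mathbb E_P[\zeta_iN_i]=\tfrac q2\,\mathbb E_i^1N_i\le\big(\tfrac q2+\tfrac1{64}\big)\min\{\mathbb E_i^0N_i,\mathbb E_i^1N_i\}\le\big(\tfrac q2+\tfrac1{64}\big)\mathbb E_PN_i.$$
The conditional regret against arm 1 is therefore
$$\epsilon\sum_i\mathbb E_P\big[(\tfrac q2+\tfrac1{32}-\zeta_i)N_i\big]\ge\epsilon\,\mathbb E_PN/64.$$
For the remaining context sequences, this inequality fails by at most $T$. They have probability at most $1/T$, so unconditionally
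$$\epsilon\,\mathbb E_PN\le64(B'+1)\le128B'.\tag{17}$$

**The environments are indistinguishable.** We claim that
$$\mathrm{TV}(P,Q)\le\delta+O\big(q\epsilon^2\,\mathbb E_PN/k\big),\qquad\delta:=2^{1-k/2}\le\tfrac1{128}.\tag{18}$$
The principle that bounded independence fools products appears in Gopalan et al. (2015) and Haramaty et al. (2018). We prove the form needed for adaptive sampling.

Let $P_*$ be the law of the transcript when all $\zeta_i=0$. Given $z$, the density with respect to $P_*$ is $\prod_i\mu_i^{z_i}$, where $\mu_i=(1+\lambda_i)/2$. Put
$$\bar\mu_i=\min\{\mu_i,2\}\in[\tfrac12,2],\qquad W=q\sum_i\ln^2\bar\mu_i.$$
Expand the density over subsets $F$ of pairs:
$$\prod_i\mu_i^{z_i}=\sum_Ff_F(z),\qquad f_F(z)=\prod_{i\in F}z_i(\mu_i-2)_+\prod_{i\notin F}\bar\mu_i^{z_i}\ \ge0.$$
For a fixed transcript, write $\mathsf E_P$ and $\mathsf E_Q$ for averages over the two prior laws of $z$.

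Suppose $W\le k/60$ and $|F|\le k$. The event that $z_i=1$ for all $i\in F$ has the same probability under both priors. Condition on it. The other bits are then $k$-wise independent with mean $q$ under $Q$, and fully independent under $P$.

Let $Z=\sum_{i\notin F}(z_i-q)\ln\bar\mu_i$. Since $e^u\le1+u+2u^2$ for $|u|\le3\ln2$,
$$\mathsf E_Pe^{3|Z|}\le2e^{18W}\le2^{1+k/2}.$$
As $k$ is even, Taylor's theorem gives
$$0\le e^Z-\sum_{j<k}\frac{Z^j}{j!}\le e^{|Z|}\frac{Z^k}{k!}\le2^{-k}e^{3|Z|}.$$
The polynomial has the same mean under both priors, and $\mathsf E_Pe^Z\ge1$. Thus
$$\mathsf E_Qe^Z\ge\mathsf E_Pe^Z-\delta\ge(1-\delta)\,\mathsf E_Pe^Z.$$
On the conditioning event, $f_F$ is a constant multiple of $e^Z$, and elsewhere it vanishes. So, without the conditioning, $\mathsf E_Qf_F\ge(1-\delta)\mathsf E_Pf_F$.

It follows that, for every transcript,
$$\Big(\frac{dP}{dP_*}-\frac{dQ}{dP_*}\Big)_+\le\big(\delta+\mathbf 1\{W>k/60\}\big)\frac{dP}{dP_*}+\frac1k\sum_F|F|\,\mathsf E_Pf_F.$$
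By independence under $P$,
$$\sum_{F\ni i}\mathsf E_Pf_F=q(\mu_i-2)_+\prod_{j\ne i}(1-q+q\mu_j)=q(\mu_i-2)_+\frac{dP_i^0}{dP_*}.$$
Now integrate with respect to $P_*$, apply Markov's inequality to $W$, and use $dP/dP_i^0\le1+\lambda_i$. This gives
$$\mathrm{TV}(P,Q)\le\delta+\frac qk\sum_i\mathbb E_i^0\Big[60(1+\lambda_i)\ln^2\bar\mu_i+(\mu_i-2)_+\Big].$$
As a function of $\lambda_i\ge0$, the bracket is continuous, vanishes to second order at 1, and grows at most linearly. It is therefore $O((\sqrt{\lambda_i}-1)^2)$. Claim (18) follows from (16) and $\mathbb E_i^0N_i\le2\mathbb E_PN_i$.

**Overall Regret.** Choose $\epsilon=\gamma\min\{1,\sqrt{K/m},Kd/B'\}$, with a sufficiently small absolute constant $\gamma$. The earlier conditions on $\epsilon$ hold, and (17) and (18) give $\mathrm{TV}(P,Q)\le1/64$.

Under $Q$, the agent's expected gain over arm 1 is at most
$$\epsilon\,\mathbb E_QN\le\epsilon\,\mathbb E_PN+\epsilon v/64\le128B'+\epsilon v/64.$$
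Comparing this with (15) gives $R'+128B'\ge\epsilon v/64$. ∎

We now deduce the theorem. Put $B=R(1)$. If $d>T$, then $\Phi(d,B)\le T\le R(d)$, so assume $d\le T$.

By closure with $r=0$, the constant strategy 1 has hardness $\tilde O(1)$. By (1), an algorithm attaining $R$ meets the hypotheses of Lemma A.3 with $B\le B'=\tilde O(B)$ and $R'=\tilde O(R(d))$. Thus every admissible pair $v,m$ satisfies
$$v\min\big\{1,\sqrt{K/m},Kd/B\big\}=\tilde O(R(d)).\tag{19}$$

For known contexts, take a list attaining the maximum in (2). Group its atoms into at most $L$ size ranges $(m/2,m]$. Some group contributes at least $\Phi(d,B)/L$. Let $V$ be its union. The contribution of this group is at most $\sqrt2$ times the left side of (19), which proves the claim.

For i.i.d. contexts, take the uniform distribution on $n=\lfloor n(d)\rfloor$ contexts from distinct atoms of a $d$-list. Let $V=[T]$ and $m=6LT/n$. By the Chernoff bound, some context occurs more than $m$ times with probability at most $n2^{-m}\le1/T$. Since $n(d)/2\le n\le T/K$, the left side of (19) is at least $\Phi(d,B)/\sqrt{12L}$. ∎

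### A.4 Proofs of Corollaries 3.4 and 3.5

**Corollary 3.4.** Let $\varrho\ge1$ be the supremum in the statement. For $R(d)=\rho\sqrt{KTd}$, condition (4) says that each $d$ satisfies $\rho\ge\sqrt{n(d)/d}$ or $\rho^2\ge\sqrt d$. This is exactly $\rho\ge\varrho$. Theorems 3.2 and 3.3 give $\rho^*=\tilde\Theta(\varrho)$.

Let $\xi=\sup_dn(d)/d$. Clearly $\varrho\le\sqrt\xi$. For $d>\varrho^4$ we have $n(d)\le\varrho^2d$. For smaller $d$ we have $n(d)\le n(2\varrho^4)\le2\varrho^6$. Hence $\xi\le2\varrho^6$, and statements 1 and 2 are equivalent.

Assume statement 2, and let $V$ be a set of at most $T/K$ contexts. Apply Lemma A.2 with $\alpha=0$, $n_D=\xi LD$, and all powers of two in $[1,2T]$. Then $D^*\ge|V|$, so every $\pi$ with $c(\pi)\le T$ has at most $\mathbb E[S+2M]=\tilde O(\xi c(\pi))$ runs in expectation. For larger $c(\pi)$ the bound is trivial. This proves statement 3.

Conversely, suppose a $d$-list separates $n\le T/K$ contexts. In any order, each of the $n-1$ adjacent pairs is a switch of some member of the list. Taking expectations in statement 3 gives $n-1=\tilde O(d)$. ∎

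**Corollary 3.5.** There are $(sT)^{O(s)}$ circuits of size $s$, so $c$ is a hardness measure for large $C$. Sizes add under composition, so $c$ is closed with $\Gamma=O(L)$. Put $\rho_0=\min\{\sqrt{T_2},(T/K)^{1/6}\}$.

A $d$-list uses at most $d$ comparisons, so it has at most $(d+1)T_2$ atoms. By Cauchy–Schwarz, $\Phi(d,B)\le\sqrt{2T_2KTd}$. Theorem 3.2 and Remark 3.6 give $\rho^*=\tilde O(\rho_0)$.

For the lower bound, regard each comparison as a strategy with values in $\{1,2\}$. If $\rho_0^4\le T_1$, split the days into $\lfloor\rho_0^4\rfloor$ nearly equal ranges and the hours into $\lfloor\rho_0^2\rfloor$ nearly equal ranges. Otherwise, use all the comparisons. There are then at most $2\rho_0^4$ of them, and they separate all rounds.

In both cases we obtain a $d$-list with $\rho_0^4\le d=\tilde O(\rho_0^4)$ whose atoms have size $O(T/\rho_0^6)$. Since $T/\rho_0^6\ge K$,
$$\Phi\big(d,\rho\sqrt{KT}\big)=\Omega\big(\sqrt{KT}\,\min\{\rho_0^3,\ \rho_0^4/\rho\}\big).$$
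If the rate $\rho\sqrt{KTd}$ is attainable, Theorem 3.3 bounds the left side by $\tilde O(\rho\rho_0^2\sqrt{KT})$. Hence $\rho=\tilde\Omega(\rho_0)$. ∎
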